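# On the Consistency of Bayesian Semiparametric Rasch Models in Long Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semiparametric Rasch model, identifying the ability distribution takes infinitely many items. We show that too many items can make its posterior inconsistent, and we find how many. Let the numbers $m$ of examinees and $n$ of items diverge together. Assume bounded true difficulties with a convergent average, a normal prior on the difficulties, and a true ability distribution $G_0$ with finite mean.

Under a Dirichlet process with a normal center and the customary gamma prior on its precision, $G_0$ is recovered up to the origin of the scale if $n=o(m^2)$. This condition is also necessary at every non-normal $G_0$ whose density is $O(e^{-|x|})$. At such a $G_0$, if $n/m^2\to\infty$, the posterior converges to an explicit mixture of $G_0$ and a normal law. The threshold disappears when the precision is fixed. It also disappears under a canonical Pólya tree, when its normal center and the prior mean of the difficulties are fixed.

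The origin, when set by one anchor item, has thresholds of its own. Under these Dirichlet priors with a fixed prior mean for the difficulties, it is recovered at every admissible truth if and only if $n=o(m)$. If that mean has a hyperprior with Lipschitz log-density, while the Dirichlet precision and center are fixed, the condition becomes $n=o(m^2\log m)$.

**Keywords:** Rasch model, posterior consistency, Dirichlet process, Pólya tree, doubly asymptotic experiment, anchor item

## 1 Introduction

Semiparametric Rasch models replace the normal distribution of abilities by an unknown distribution $G$ with a nonparametric prior. San Martín, Jara, Rolin and Mouchart (2008, 2011), hereafter SJRM, asked whether such a model can be learned from data. For binary responses they established identification when the number of items is infinite. They then proved consistency outside a prior null set, with the number of items $n$ tending to infinity before the number of examinees $m$. These models, typically with a gamma prior on the Dirichlet precision (Escobar and West, 1995), remain in use (Paganin et al., 2023; Lee, 2026).

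That guarantee leaves open whether the posterior finds a given true distribution, and how $n$ may grow with $m$. The second question matters when a few examinees answer very many items, as in the evaluation of language models (Polo et al., 2024).

Three lines of work bear on these questions.

- Haberman (1977) and Chen et al. (2023) study maximum likelihood when both dimensions grow. No prior on $G$ is involved.
- Posterior theory for mixing distributions keeps the measurement kernel fixed (Nguyen, 2013; Ascolani, 2026), as does work on random precision parameters in mixtures (Ascolani et al., 2023). This corresponds to fixed $n$, where $G$ is not identified.
- With directly observed draws from $G$, Dirichlet priors can fail. Freedman and Diaconis (1983) showed this for mixtures with unbounded precision, and Diaconis and Freedman (1986) for a location parameter. The closest result is due to Linero (2026): an exponential-tailed prior on the precision makes the posterior converge to a mixture of the truth and the prior center.

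Abilities are latent, and the measurement error of a test is of order $n^{-1/2}$. Our main finding is that this error protects the Dirichlet posterior exactly as long as it is of larger order than $1/m$, the spacing between neighboring examinees. With the gamma prior, $G$ is learned up to the origin when $n=o(m^2)$. For non-normal truths with densities of order $O(e^{-|x|})$, it is learned in no other case. Far beyond this threshold we recover the kind of limit that Linero found for direct observations. What is new is the location of the transition, the proof of both its sides with unknown difficulties, and the analysis of the origin. We know of no earlier joint-limit result for these posteriors.

Section 2 defines consistency at a fixed truth, and Section 3 specifies the model and priors. Section 4 treats the translation-invariant parameters and Section 5 the origin. Section 6 applies the results to the priors of SJRM, and Section 7 concludes. Complete proofs are in the Appendix.

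## 2 The Consistency Concept

### 2.1 Consistency under the Prior

Doob's (1949) theorem gives consistency for almost every parameter drawn from the prior, and Corollary 2 of SJRM (2008) is of this type. A Dirichlet process gives probability zero to distributions with a density, so that result is silent about them. Nothing below contradicts it.

### 2.2 Consistency at a Fixed Truth

Fix true parameters and a sequence of designs with $m,n\to\infty$. Let $\mathbb P$ be the joint law of the true abilities, the responses, and one draw from the resulting posterior.

**Definition 1.** *For a function $X$ of the posterior draw, we write $X\to x$ if $X$ converges to $x$ in $\mathbb P$-probability. For distributions, convergence refers to the weak topology.*

Equivalently, the posterior mass of each neighborhood of $x$ tends to one in probability. A conclusion valid along every sequence with $n\ge m^3$ also holds in the order of limits used by SJRM.

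## 3 Bayesian Semiparametric Rasch Models

### 3.1 The Model and the Truth

Let $\Psi(x)=e^x/(1+e^x)$. Given the abilities and difficulties, the responses are independent, with

$$P(Y_{ij}=1\mid\theta,\beta)=\Psi(\theta_i-\beta_j),\qquad \theta_i\mid G\overset{iid}{\sim}G,\qquad \beta_1=0. \tag{1}$$

Item 1 is the *anchor*. The data are generated with difficulties $b_j$ and abilities $a_i$. We always assume T1 and T2, and we assume T3 only where stated.

**T1.** $b_1=0$, $\sup_j|b_j|\le B$, and $n^{-1}\sum_{j\le n}b_j\to\bar b$.

**T2.** The $a_i$ are iid from $G_0$, which has a finite mean $\bar a$.

**T3.** $G_0$ has a density bounded by a multiple of $e^{-|x|}$.

Every finite mixture of normal densities satisfies T3.

### 3.2 Prior Distributions

The priors on the difficulties and on $G$ are independent.

#### 3.2.1 The Difficulties

Given $\nu$, the difficulties $\beta_2,\dots,\beta_n$ are iid $N(\nu,\tau^2)$. They are *pinned* if $\nu=0$. They are *floating* if $\nu$ has a density whose logarithm is Lipschitz, such as a Student or logistic density. One of these two priors is assumed throughout.

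#### 3.2.2 Floating Ability Priors

An ability prior is *floating* if $G=G'(\cdot-\mu)$, where $G'$ has any prior with full weak support and $\mu$ is independent of $G'$ with a Lipschitz log-density. When the difficulties are pinned, a normal law for $\mu$ is also allowed.

#### 3.2.3 Dirichlet Priors

A *Dirichlet prior* is $G\mid M,\mu,\sigma\sim DP(MG_*)$ with $G_*=N(\mu,\sigma^2)$ (Ferguson, 1973). The precision $M$ is either fixed or gamma with shape $\alpha$ and rate $\gamma$. The center is either *pinned*, with $(\mu,\sigma)=(0,1)$, or *floating*, with $\mu$ as in Section 3.2.2 and $\sigma^{-2}$ gamma. The hyperparameters are independent.

We write $K$ for the number of distinct values among $\theta_1,\dots,\theta_m$, and $\vartheta_1,\dots,\vartheta_K$ for these values.

#### 3.2.4 Pinned Pólya Trees

A *pinned Pólya tree* uses the dyadic quantiles of $N(0,1)$ as its partitions and $\mathrm{Beta}(\kappa l^2,\kappa l^2)$ splits at level $l$ (Lavine, 1992; Hanson and Johnson, 2002). The precision $\kappa$ is fixed or gamma.

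## 4 Consistency of the Translation-Invariant Parameters

Adding a constant to the abilities and to $\beta_2,\dots,\beta_n$ changes only the likelihood of the anchor. We separate this direction from the rest by defining

$$t=\operatorname*{median}_{2\le j\le n}(\beta_j-b_j),\qquad G^t(x)=G(x+t),$$

with the lower median. Thus $t$ is the error in the origin, and $G^t$ is the ability distribution aligned with the items.

### 4.1 Differences between Difficulties

**Theorem 1.** *Assume T1–T2 and any ability prior with full weak support. Along every sequence $m,n\to\infty$, we have $\beta_j-b_j-t\to0$ for each $j\ge2$, and*

$$\frac1n\sum_{j\ge2}|\beta_j-b_j-t|\to0,\qquad \frac1m\sum_i\min(1,|\theta_i-a_i-t|)\to0 .$$

The proof, in Appendix A, adapts the testing argument of Schwartz (1965). In particular, the empirical distribution of the $\theta_i-t$ always converges to $G_0$. Whether $G^t$ does so depends on the prior.

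### 4.2 The Ability Distribution under Dirichlet Priors

Let $H(\omega)=\gamma\omega+\omega\log(1+1/\omega)$, an increasing bijection of $[0,\infty)$.

**Theorem 2.** *Assume T1–T2 and a Dirichlet prior.*

*(i) If $M$ is fixed, then $G^t\to G_0$ along every sequence $m,n\to\infty$.*

*(ii) If $M$ is gamma and $n/m^2\to0$, then $G^t\to G_0$.*

*(iii) If $M$ is gamma, T3 holds and $G_0$ is not normal, then $G^t\to G_0$ if and only if $n/m^2\to0$.*

*(iv) If $M$ is gamma, T3 holds and $n/m^2\to\infty$, then*

$$\sup_x\left|G^t(x)-\frac{G_0(x)+\omega G_1(x)}{1+\omega}\right|\to0,\qquad\text{where } H(\omega)=1 .$$

*For a floating center, $G_1$ is the normal law with the mean and variance of $G_0$. For a pinned center, $G_1=N(-t,1)$.*

The theorem rests on a transition in the number of clusters. Define

$$n_*=m^2\ \text{ if $M$ is gamma},\qquad n_*=m^2\log m\ \text{ if $M$ is fixed}.$$

**Proposition 1.** *Assume T1–T2 and a Dirichlet prior.*

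*(i) If $n/n_*\to0$, then $K/m\to0$.*

*(ii) If T3 holds and $\liminf n/n_*>0$, then $\lim_{\epsilon\downarrow0}\limsup\mathbb P(K\le\epsilon m)=0$.*

*(iii) If T3 holds and $n/n_*\to\infty$, then $K/m\to1$.*

*(iv) If $M$ is gamma, then $K/m-H(M/m)\to0$.*

The proof is in Appendix C. The two values of $n_*$ arise as follows.

1. An additional cluster must be placed in a window of width $n^{-1/2}$, so it has relative weight about $Mn^{-1/2}$.
2. Merging two neighboring examinees costs about $n/m^2$ in log-likelihood.
3. For fixed $M$, these effects balance when $n/m^2$ is of order $\log n$. A gamma prior lets $M$ grow to order $m$, which moves the balance to $n\asymp m^2$.

A similar competition between a sum of squares and a cost per cluster underlies the small-variance limit of Kulis and Jordan (2012).

### 4.3 The Ability Distribution under Pólya Trees

**Theorem 3.** *Assume T1–T2, pinned difficulties and a pinned Pólya tree, with $\kappa$ fixed or gamma. Then $G^t\to G_0$ along every sequence $m,n\to\infty$.*

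A gamma prior on the precision is harmless here because the posterior of $\kappa$ is $O_P(\sqrt m)$, whatever the abilities are. The proof is in Appendix E.

## 5 Consistency of the Origin

By Theorem 1, the anchored difficulties are consistently estimated exactly when $t\to0$. Define

$$A(t)=\int\{\Psi(x+t)-\Psi(x)\}\,G_0(dx),$$

which is continuous and strictly increasing, with $A(0)=0$.

**Theorem 4.** *Assume T1–T2.*

*(i) Let the difficulties be pinned, let the ability prior be floating or Dirichlet, and let $n/m\to\lambda\in[0,\infty]$. If $\lambda<\infty$, then $t$ converges to the root of*

$$A(t)+\lambda(t+\bar b)/\tau^2=0 .$$

*If $\lambda=\infty$, then $t\to-\bar b$. Hence, when $\bar b\ne0$, we have $t\to0$ if and only if $n=o(m)$.*

*(ii) If the difficulties and the ability prior are both floating, then $t\to0$ along every sequence $m,n\to\infty$.*

*(iii) Let the difficulties be floating and the ability prior be Dirichlet with a pinned center.*

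- *If $n/n_*\to0$, then $t\to0$.*
- *If T3 holds and $n/n_*\to\infty$, then $t$ converges to the root of $A(t)+t+\bar a=0$.*
- *If T3 holds, $n/n_*\not\to0$, and $G_0$ is concentrated on $[x_0,\infty)$ for some $x_0>0$, then $t\not\to0$.*

*Hence $t\to0$ at every truth satisfying T1–T2 if and only if $n=o(n_*)$.*

The proof, in Appendices B and D, translates the whole parameter vector, as in the group moves of Liu and Sabatti (2000). The anchor resists a translation with a force of order $m$. Pinned difficulties pull with a force of order $n$, and a pinned Dirichlet center with a force of order $K$. The last effect is a latent-variable version of the mechanism of Diaconis and Freedman (1986).

Theorems 1, 2(i) and 4(ii) together give a specification with no threshold.

**Corollary 1.** *Assume T1–T2, floating difficulties, and a Dirichlet prior with fixed precision and floating center. Then $G\to G_0$ and $\beta_j\to b_j$ for each $j$, along every sequence $m,n\to\infty$.*

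## 6 Applications

SJRM (2008, Section 6.1) compare eight nonparametric priors, all with pinned difficulties. Table 1 gives our conclusions for each.

**Table 1.** Conditions for consistency under T1–T3, with $G_0$ non-normal and $\bar b\neq0$.

| Ability prior | Center | Precision | $G^t\to G_0$ | $t\to0$ |
|---|---|---|---|---|
| Dirichlet | pinned or floating | fixed | always | iff $n=o(m)$ |
| Dirichlet | pinned or floating | gamma | iff $n=o(m^2)$ | iff $n=o(m)$ |
| Pólya tree | pinned | fixed or gamma | always | not determined here |
| Pólya tree | floating | fixed or gamma | not determined here | iff $n=o(m)$ |

Their gamma prior has rate $\gamma=0.2$, for which $\omega\approx1.295$. Take their two-component normal mixture as $G_0$, and let $n$ tend to infinity first. The posterior of $G$ then converges to a distribution that puts about 56% of its mass on a single normal law. Their empirical studies have $n$ much smaller than $m$, and so lie on the favorable side of every threshold.

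## 7 Concluding Remarks

Identification of $G$ asks for many items, whereas the usual Dirichlet specification tolerates only $o(m^2)$ of them at the truths covered by Theorem 2(iii). This failure concerns the shape of $G$, so it is not an artifact of the anchor. Fixing the precision removes it, and letting both prior locations float protects the origin as well.

Several questions remain open. We prove inconsistency when $n$ is of order $n_*$ but do not identify the limit there. We do not settle the two undetermined entries of Table 1. Nor do we treat the coverage of credible intervals, restrictions on the mean or a quantile of $G$, or count responses.

## Appendix

Constants $c,C>0$ do not depend on $m,n$ and may change from line to line. "W.h.p." means with $\mathbb P$-probability tending to one. Conditioning on part of the parameter includes conditioning on the responses and true abilities. We write $x^{(k)}=x(x+1)\cdots(x+k-1)$.

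We often use the following fact and its mirror image.

**(F)** If the density of $X$ has logarithmic derivative at most $-\rho<0$ on $[x,\infty)$, then $P(X>x+y)\le e^{-\rho y}$ for $y\ge 0$, and $E(X-x)^+\le1/\rho$.

Under a Dirichlet prior, a partition of the examinees into clusters $\mathcal C_1,\dots,\mathcal C_K$ of sizes $m_k$ has prior probability

$$V_K\prod_k(m_k-1)!,\qquad V_K=E\big[M^K/M^{(m)}\big].$$

Given $(\mu,\sigma)$, the values $\vartheta_k$ are iid from $G_*$ (Antoniak, 1974).

## A Proof of Theorem 1

### A.1 Step 1: The Denominator

Let $\Pi$ be the joint prior and $\mathcal L$ the likelihood ratio of $(\theta,\beta)$ to $(a,b)$. Fix $\delta>0$, choose $L$ with $E(|a_1|-L)^+<\delta$, and let $\tilde a_i$ be $a_i$ clipped to $[-L,L]$.

By full support, with prior probability at least $c$, the distribution $G$ gives mass at least $c$ to $(x-\delta,x+\delta)$ for every $|x|\le L$. So the set on which all $|\theta_i-\tilde a_i|\le\delta$ and all $|\beta_j-b_j|\le\delta$ has prior mass at least $c^{m+n}$.

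The log-likelihood of one response is 1-Lipschitz in $\theta_i-\beta_j$. Hence w.h.p. $\mathcal L\ge e^{-3\delta mn}$ on that set. Since $m+n=o(mn)$,

$$\int\mathcal L\,d\Pi\ge e^{-o_P(mn)}. \tag{2}$$

The integral of $\mathcal L$ over any set has expectation equal to the prior mass of that set. So sets of prior mass at most $e^{-\epsilon mn}$ have vanishing posterior mass. In particular,

$$\sum_{j\ge2}(\beta_j-\nu)^2=o_P(mn),\qquad \mu^2=o_P(mn)\ \text{ if $\mu$ is normal}. \tag{3}$$

### A.2 Step 2: The Abilities

Let $p_{ij}=\Psi(\theta_i-\beta_j)$ and $p^0_{ij}=\Psi(a_i-b_j)$. For a matrix $X$, put $\|X\|=\max_{I,J}|\sum_{I\times J}X_{ij}|$.

Hoeffding's inequality and a union bound over $2^{m+n}$ rectangles give $\|Y-p^0\|\le\epsilon mn$ w.h.p. Under any $p$ with $\|p-p^0\|>2\epsilon mn$, the same event has probability at most $2e^{-2\epsilon^2mn}$. Together with (2), this gives $\|p-p^0\|=o_P(mn)$.

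Take

$$I=\{i:|a_i|\le L,\ \theta_i-a_i\ge t+\delta\},\qquad J=\{j\ge2:\beta_j-b_j\le t\}.$$

Then $|J|\ge(n-1)/2$, and $p_{ij}-p^0_{ij}\ge c$ on $I\times J$. Hence $|I|=o_P(m)$. The opposite deviation is symmetric, and $L$ and $\delta$ are arbitrary. This proves the assertion about the abilities.

### A.3 Step 3: The Difficulties

Let $t'$ be the lower median of the $\theta_i-a_i$, so that $t'-t\to0$. Half of $\beta_2,\dots,\beta_n$ are at least $t-B$, and half are at most $t+B$. Thus (3) gives $t-\nu=o_P(\sqrt m)$.

Given $(\theta,\nu)$, the $\beta_j$ are independent, with decreasing logarithmic derivatives

$$D_j(x)=\sum_i\{\Psi(\theta_i-x)-Y_{ij}\}-(x-\nu)/\tau^2 .$$

Fix $\delta\in(0,1]$. There is $\rho>0$ such that w.h.p. $\sum_i|\Psi(a_i-b_j\pm\delta)-p^0_{ij}|\ge3\rho m$ for all $j$. Call item $j$ *regular* if $|\sum_i(Y_{ij}-p^0_{ij})|\le\rho m$. Each item is irregular with probability at most $2e^{-2\rho^2m}$.

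By Step 2, on an event that does not involve $\beta$ and holds w.h.p., every regular item satisfies

$$D_j(b_j+t'+\delta)\le-\rho m,\qquad D_j(b_j+t'-\delta)\ge\rho m .$$

By (F), the conditional mean of $|\beta_j-b_j-t'|$ is then at most $\delta+2/(\rho m)$.

For any item, $D_j\le-1$ to the right of $\nu+\tau^2(m+1)$, and $D_j\ge1$ to the left of $\nu-\tau^2(m+1)$. So for an irregular item that conditional mean is at most $Cm$. Since $me^{-2\rho^2m}\to0$ and $\delta$ is arbitrary, the theorem follows. ∎

Taking $\delta=1$ and using the exponential bound in (F) with Markov's inequality, we also obtain

$$n_0:=\#\{j\ge2:|\beta_j-t|>B+3\}\le ne^{-cm}\quad\text{w.h.p.} \tag{4}$$

## B The Balance Equation

Let $\ell_i(x)$ be the log-likelihood of examinee $i$ at ability $x$, given $\beta$. Let $\ell_i^-$ be the same function without the anchor. Let $r_i$ be the smaller of the numbers of correct and incorrect answers of examinee $i$ on items $2,\dots,n$, and put

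$$v_i=\log\frac{n}{r_i+1}\in[0,\log n].$$

**Lemma 1.** *We have $E(e^{v_i}\mid a_i)\le Ce^{|a_i|}$, so the $v_i$ are uniformly integrable. Moreover, w.h.p., for all $i$ and $x$,*

$$r_i/2-Cne^{x-t}\le(\ell_i^-)'(x)\le Cne^{t-x}-r_i/2. \tag{5}$$

*Proof.* A sum $X$ of independent Bernoulli variables satisfies

$$E(X+1)^{-1}=\int_0^1E(y^X)\,dy\le1/EX.$$

The numbers of correct and incorrect answers both have conditional mean at least $cne^{-|a_i|}$. This proves the first claim.

It follows that w.h.p. $\max v_i\le\max|a_i|+2\log m$, which is $o_P(m)$ by T2. With (4), w.h.p. $r_i+1\ge3n_0$, and hence $n_0\le r_i/2$, for all $i$.

Now $(\ell_i^-)'(x)$ equals $\sum_{j\ge2}\Psi(\beta_j-x)$ minus the number of incorrect answers. It is therefore at most $Cne^{t-x}+n_0-r_i$. The lower bound is symmetric. ∎

**Lemma 2.** *Assume a Dirichlet prior with pinned center, and let $J_L=[\min(0,t-L),\max(0,t+L)]$. For every $\epsilon>0$ there is $L$ such that*

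$$\limsup\mathbb P\Big(\sum_k\operatorname{dist}(\vartheta_k,J_L)>\epsilon m\Big)\le\epsilon .$$

*Proof.* Given $\beta$ and the partition, $\vartheta_k$ has the decreasing logarithmic derivative $D_k(x)=\sum_{i\in\mathcal C_k}\ell_i'(x)-x$. By (5),

$$D_k(x)\le m_k(Cne^{t-x}+e^{-x})-\tfrac12\sum_{i\in\mathcal C_k}r_i-x ,$$

and a symmetric lower bound holds. Call an examinee *extreme* if $r_i<\eta n$, where $\eta>0$ is small.

Suppose at most half the members of $\mathcal C_k$ are extreme. For $L=L(\eta)$ and large $n$, we then have $D_k\le-\eta n/8$ to the right of $J_L$, and symmetrically to its left. By (F), the conditional mean of $\operatorname{dist}(\vartheta_k,J_L)$ is at most $16/(\eta n)$.

Otherwise, pick an extreme member $i$. At $x=\max(0,t)+v_i+\log m_k+C'$, with $C'$ large, the first term of the bound is at most $(r_i+1)/2$. Hence $D_k(x)\le1/2-x\le-1$, and the conditional mean distance is at most $2(v_i+\log m_k+C'+1)$. Extreme examinees have $v_i\ge\log(1/2\eta)\ge1$ for large $n$, and they make up more than half of this cluster. So the last bound is at most $C$ times the sum of $v_i$ over its extreme members, with $C$ independent of $\eta$.

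Sum over the clusters. By uniform integrability, the extreme examinees contribute an arbitrarily small multiple of $m$ in expectation once $\eta$ is small. ∎

Let $\iota_\beta=1$ for pinned difficulties and $\iota_G=1$ for a pinned Dirichlet center, with the value 0 otherwise. Put $N=m+\iota_\beta n$.

**Lemma 3.** *If the ability prior is floating or Dirichlet, then $t=O_P(1)$ and*

$$mA(t)+\iota_\beta\,n(t+\bar b)/\tau^2+\iota_G\sum_k\vartheta_k=o_P(N). \tag{6}$$

*Proof.* Let $T_s$ add $s$ to all abilities, to $\beta_2,\dots,\beta_n$, and to $\nu$ and $\mu$ when these are random. For a floating ability prior, use the coordinates $(\mu,G',\theta_i-\mu)$. For a pinned center, use the partition and the $\vartheta_k$.

In either case the posterior has a positive density $f$ with respect to a $T_s$-invariant measure. So $f\circ T_s/f$ has posterior mean one. The only factors that change under $T_s$ are the anchor likelihood, the pinned normal densities and the location hyperpriors. Therefore

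$$\log(f\circ T_s/f)\ge-sU-Cs^2N-C|s|,$$

where

$$U=\sum_i\{\Psi(\theta_i)-Y_{i1}\}+\iota_\beta\tau^{-2}\sum_{j\ge2}\beta_j+\iota_G\sum_k\vartheta_k .$$

If $\mu$ is normal, $U$ contains one further term, linear in $\mu$. That term is $o_P(N)$ by (3), because the difficulties are then pinned.

Taking $s=\pm N^{-1/2}$ and applying Markov's inequality gives $U=O_P(\sqrt N)$. Theorem 1 and the Glivenko–Cantelli theorem now give (6).

If $t\ge\max(L,|\bar b|+1)$, the first two terms of (6) add up to at least $\min(A(1),\tau^{-2})N$. By Lemma 2, the third is at least $-\epsilon m$ outside an event of limiting probability at most $\epsilon$. For small $\epsilon$ this is incompatible with (6). Negative $t$ is symmetric, so $t$ is tight. ∎

## C Proof of Proposition 1

### C.1 Step 1: The Precision

Given the partition, the posterior density of $M$ is proportional to $M^{\alpha+K-1}e^{-\gamma M}/M^{(m)}$. The density of $\log M$ therefore has logarithmic derivative

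$$\alpha+K-\gamma M-\sum_{i=0}^{m-1}\frac M{M+i}=K-mH(M/m)+O(1).$$

This derivative is decreasing in $M$, and the error term is uniform. Applying (F) at the points where $H(M/m)=K/m\pm\delta$ proves (iv).

In the next two steps we condition on $\beta$. By Lemma 3 we may assume $|t|\le T$, allow constants to depend on $T$, and let $T\to\infty$ at the end.

Put $f_i=e^{\ell_i}$, and let $Z$ be the prior expectation of $\prod_if_i(\theta_i)$. Let $\mathcal K=\{|\mu|\le1,\ 1\le\sigma\le2\}$, which has positive prior probability for both kinds of center.

### C.2 Step 2: Below the Threshold

Here $n\le m^3$ eventually. By (4), w.h.p. all $|\beta_j|\le C$, so $|\ell_i''(x)|\le Cne^{-|x|}$. Define

$$Z^*=\sup_G\prod_i\int f_i\,dG .$$

We claim that, for integers $Q$ with $\sqrt m\le Q=o(m)$,

$$\log(Z^*/Z)\le Cmn/Q^2+o(m)+\begin{cases}0,&M\text{ gamma},\\ CQ\log m,&M\text{ fixed}.\end{cases} \tag{7}$$

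The argument discretizes the mixing distribution, in the spirit of Ghosal and van der Vaart (2001).

*The cells.* Put $L=\lceil2\log n\rceil$. For each integer $l$ with $-L-1\le l\le L$, divide $[l,l+1)$ into $\lceil Qe^{-|l|/2}\rceil$ equal cells. There are between $Q$ and $CQ$ cells. On the union of two adjacent cells, the squared length times $\sup|\ell_i''|$ is at most $Cn/Q^2$.

Fix $(\mu,\sigma)\in\mathcal K$, and let $q_h$ and $z_h$ be the mass and the barycenter of cell $h$ under $G_*$. A cell in $[l,l+1)$ has $q_h\ge e^{-C(1+l^2)}/Q$. Summing over cells,

$$\sum_h\log^+\frac1{Qq_h}\le CQ+CL^3\le CQ. \tag{8}$$

*Upper bound for $Z^*$.* We have $\ell_i'(x)\le Cne^{-x}$ and $\ell_i'(x)\ge-Cne^{x}$. So clipping an ability to $[-L,L]$ lowers $\ell_i$ by at most $C/n$.

A point of $[-L,L]$ is a convex combination of two adjacent barycenters. Linear interpolation of $\ell_i$ between them has error at most $Cn/Q^2$. By convexity of the exponential, every $G$ therefore yields a probability vector $(w_h)$ such that

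$$\int f_i\,dG\le e^{C/n+Cn/Q^2}\sum_hw_hf_i(z_h)\quad\text{for all }i .$$

Expand the product over label vectors $\mathbf h=(h_1,\dots,h_m)$, with cell counts $N_h$. A multinomial probability is at most one, so $\prod_iw_{h_i}\le\prod_hN_h!/m!$. Hence

$$Z^*\le e^{Cm/n+Cmn/Q^2}\sum_{\mathbf h}\frac{\prod_hN_h!}{m!}\prod_if_i(z_{h_i}). \tag{9}$$

*Lower bound for $Z$.* Given $(M,\mu,\sigma)$, the prior probability of $\mathbf h$ is

$$\frac{\prod_h(Mq_h)^{(N_h)}}{M^{(m)}}\ \ge\ \frac{\prod_hN_h!}{m!}\cdot\frac{m!}{M^{(m)}}\prod_h\frac{\min(1,Mq_h)}{1+N_h}. \tag{10}$$

Given $\mathbf h$, each $\theta_i$ has the law of $G_*$ conditioned on its cell, with mean $z_{h_i}$. Jensen's inequality gives

$$E\Big[\prod_if_i(\theta_i)\,\Big|\,\mathbf h\Big]\ge e^{-Cmn/Q^2}\prod_if_i(z_{h_i}).$$

It remains to bound the last two factors in (10). By concavity, $\sum_h\log(1+N_h)\le CQ\log(1+m/Q)=o(m)$. For $M\le Q+1$, we have $M^{(m)}/m!\le\binom{m+Q}{m}=e^{o(m)}$.

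If $M$ is gamma, restrict it to $[Q,Q+1]$, which has prior mass at least $e^{-CQ}$. Then (8) gives $\prod_h\min(1,Mq_h)\ge e^{-CQ}$. If $M$ is fixed, this product is at least $e^{-CQ\log m}$. Comparison with (9) proves (7).

*Conclusion for gamma $M$.* Since $n=o(m^2)$, we can choose $Q$ with $n/Q^2\to0$. Then $Z^*/Z=e^{o(m)}$. The conditional posterior probability of $\{M>\epsilon m\}$ is at most $\Pi(M>\epsilon m)Z^*/Z$, which tends to zero. Step 1 gives $K/m\to0$.

*Conclusion for fixed $M$.* Since $n=o(m^2\log m)$, we can choose $Q$ with $n/Q^2=o(\log m)$. Then $Z^*/Z=e^{o(m\log m)}$. The prior law of $\theta$ with precision $M$ has density

$$(M/m)^K\,m^{(m)}/M^{(m)}\le C^m(M/m)^K$$

with respect to the law with precision $m$. Under the latter law, the expectation of $\prod_i f_i(\theta_i)$ is at most $Z^*$. So $\{K\ge\epsilon m\}$ has conditional posterior probability at most $C^m(M/m)^{\epsilon m}Z^*/Z$, which tends to zero. This proves (i).

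### C.3 Step 3: At and Above the Threshold

Assume T3 and $n\ge cm^2$. Put $R=n/m^2$, and let $u_i=n^{-1}\sum_jY_{ij}$. The $u_i$ are iid.

*The scores are spread out.* The function $F(x)=n^{-1}\sum_j\Psi(x-b_j)$ has derivative at least $ce^{-|x|}$. By T3, $F(a_i)$ has a bounded density. Hoeffding's inequality for $u_i-F(a_i)$ then gives, for every interval $J$,

$$P(u_i\in J)\le C(|J|+n^{-1/2}). \tag{11}$$

*Localizing the abilities.* Up to a constant, $\ell_i(x)=n\{u_ix-\Lambda(x)\}$, where $\Lambda(x)=n^{-1}\sum_j\log(1+e^{x-\beta_j})$. By (4), $ce^{-|x|}\le\Lambda''(x)\le1/4$.

Lemma 1 and T3 give $P(v_i>y)\le C(1+y)e^{-y}$. So w.h.p. $\max v_i\le1.05\log m$, and all $r_i\ge1$. By (5), $\ell_i$ has a maximizer $x_i$, with $\Lambda'(x_i)=u_i$ and $|x_i|\le v_i+C$. Thus w.h.p. $\max|x_i|\le1.1\log m$ and $\sum x_i^2\le Cm$.

Rescale $f_i$ so that $f_i(x_i)=1$. With $d=|x-x_i|$, the bounds on $\Lambda''$ give

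$$\max\big\{2n(\Lambda'(x)-u_i)^2,\ cne^{-|x_i|}\min(d,d^2)\big\}\le-\log f_i(x)\le nd^2/8. \tag{12}$$

Restricting to the partition into singletons, with $(\mu,\sigma)\in\mathcal K$ and all $|\theta_i-x_i|\le n^{-1/2}$, we get

$$Z\ge V_m(c/\sqrt n)^m\ge n^{-Cm}. \tag{13}$$

Hence w.h.p. $-\sum_i\log f_i(\theta_i)\le Cm\log n$. Put $d_i=|\theta_i-x_i|$. By (12),

$$\sum_i\min(d_i,d_i^2)\le Cm^{2.1}(\log n)/n\le m^{0.2}.$$

So the event $\mathcal G=\{\sum_id_i^2\le m^{0.4}\}$ holds w.h.p. The variables $v_i+|a_i|$ have bounded fourth moments, so Theorem 1 improves to

$$\frac1m\sum_i(\theta_i-a_i-t)^2\to0. \tag{14}$$

*The joint prior density of the cluster values is at most $C^m$ on $\mathcal G$.* This is clear for a pinned center. For a floating center, the density is at most $E\sigma^{-K}\le(Cm)^{K/2}$, which suffices when $K\le m/\log m$.

For larger $K$, let $s^2$ be the empirical variance of the $\vartheta_k$. Maximizing the normal likelihood shows that the density is at most $s^{-K}$. Some interval of length $4s$ contains at least $K/2$ of the $\theta_i$. On $\mathcal G$, all but $m^{0.8}$ of the $d_i$ are at most $m^{-0.2}$. Since $\Lambda'$ is Lipschitz, (11) and the Dvoretzky–Kiefer–Wolfowitz inequality give $K/2\le Cm(s+m^{-0.2})$ w.h.p. Therefore $s\ge cK/m$, and $s^{-K}\le C^m$.

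*The weight of a partition.* Let $\bar u_k$ be the mean score in $\mathcal C_k$, and put

$$W=m^2\sum_k\sum_{i\in\mathcal C_k}(u_i-\bar u_k)^2 .$$

Change variables to $y_k=\Lambda'(\vartheta_k)$. On $\mathcal G$ the Jacobian factor is at most $\prod_kCe^{|\vartheta_k|}\le C^m$. By (12) and Gaussian integration, the contribution of this partition to $Z$, restricted to $\mathcal G$, is at most

$$C^mV_K\,n^{-K/2}e^{-2RW}\prod_k(m_k-1)!. \tag{15}$$

There are $\prod_k(m_k-1)!$ permutations $\pi$ whose cycles are the given clusters. Each satisfies

$$m^2\sum_i(u_i-u_{\pi(i)})^2\le4W. \tag{16}$$

Bound the sum over permutations by the sum over all maps, and use the arithmetic–geometric mean inequality:

$$\sum_{\text{partitions}}e^{-RW}\prod_k(m_k-1)!\le\prod_i\sum_{i'}e^{-n(u_i-u_{i'})^2/4}\le\Xi^m,\qquad \Xi=\frac1m\sum_{i,i'}e^{-n(u_i-u_{i'})^2/4}.$$

By (11), $E\,\Xi\le1+Cm/\sqrt n\le C$.

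For fixed $M$, we have $(V_K/V_m)\,n^{(m-K)/2}\le C^mn^{m/2}$. For gamma $M$, restricting to $M\ge m$ gives $V_m\ge C^{-m}$. Considering $M\le m$ and $M>m$ separately gives $V_K\le C^mm^{K-m}$. So in this case $(V_K/V_m)\,n^{(m-K)/2}\le C^m(1+R)^m$.

Dividing (15) by (13), we conclude that any family $\mathcal A$ of partitions has conditional posterior probability, on $\mathcal G$, at most

$$\exp\big\{R\big(\chi m-\min_{\mathcal A}W\big)\big\}. \tag{17}$$

Here $\chi=O_P(1)$ if $\liminf n/n_*>0$, and $\chi=o_P(1)$ if $n/n_*\to\infty$.

*Few clusters force a large $W$.* Let $S(\delta)$ count the ordered pairs $i\ne i'$ with $|u_i-u_{i'}|\le\delta/m$. By (11),

$$E\,S(\delta)\le Cm(\delta+R^{-1/2}).$$

For (ii), fix $L$, and let $m_k'$ count the members of $\mathcal C_k$ whose scores are within $L/m$ of $\bar u_k$. If $K\le\epsilon m$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_km_k'\Big)^2\le\epsilon m\{m+S(2L)\}.$$

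For small $\epsilon$, the right side is at most $m^2/4$ with probability as close to one as desired. All such partitions then have $W\ge L^2m/2$. Choosing first $L$ large and then $\epsilon$ small, (17) proves (ii).

For (iii), let $K\le(1-\epsilon)m$. The permutations in (16) then move at least $\epsilon m$ indices. Since $R\to\infty$, a small $\delta$ makes $S(\delta)\le\epsilon m/2$ with probability as close to one as desired. Then (16) gives $W\ge\delta^2\epsilon m/8$, and (17) proves (iii). ∎

## D Proofs of Theorems 2 and 4

### D.1 Proof of Theorem 2

Let $\widehat G$ be the empirical distribution of the $\theta_i$. Given $\theta$, $\beta$ and the hyperparameters, $G\sim DP(MG_*+m\widehat G)$. The mass of any set has conditional variance at most $1/(4m)$. By monotonicity of distribution functions,

$$\sup_x\left|G^t(x)-\frac{m\widehat G^t(x)+MG_*^t(x)}{m+M}\right|\to0. \tag{18}$$

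Theorem 1 gives $\widehat G^t\to G_0$. Part (i) follows at once. Part (ii) follows because $M/m\to0$ by Proposition 1(i) and (iv).

For necessity in (iii), pass to a subsequence with $n\ge cm^2$. Proposition 1(ii) and (iv) show that $M/m$ is bounded away from zero in probability. Since $G_0$ is continuous, (18) gives

$$\sup_x|G^t(x)-G_0(x)|=\frac M{m+M}\sup_x|G_*^t(x)-G_0(x)|+o_P(1).$$

A continuous non-normal distribution is at positive Kolmogorov distance from the normal family. So the left side is bounded away from zero in probability, which excludes weak convergence to the continuous law $G_0$.

For (iv), Proposition 1(iii) and (iv) give $M/m\to\omega$. For a pinned center, $G_*^t=N(-t,1)$. For a floating center, (14) and $K/m\to1$ show that the $\vartheta_k$ have empirical mean $t+\bar a+o_P(1)$ and empirical variance $\operatorname{var}(G_0)+o_P(1)$. Given the $\vartheta_k$, the posterior of $(\mu,\sigma^2)$ is that of a normal sample of size $K$, under a prior with a positive continuous density. Since $t$ is tight, it concentrates at these two statistics. Substitute in (18). ∎

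### D.2 Proof of Theorem 4

We use (6) and the tightness of $t$. For a pinned center, Lemma 2 gives $\sum_k\vartheta_k=O_P(m)$ in general, and $\sum_k\vartheta_k=o_P(m)$ whenever $K/m\to0$.

For (i) with $\lambda<\infty$, Proposition 1(i) removes the last term of (6). Dividing by $m$ gives $A(t)+\lambda(t+\bar b)/\tau^2\to0$. This function of $t$ is continuous and strictly increasing, so $t$ converges to its root. For $\lambda=\infty$, divide by $n$ instead. If $\bar b\ne0$, the limit vanishes only when $\lambda=0$, and the equivalence follows by taking subsequences.

In (ii), equation (6) reads $A(t)\to0$.

In (iii), it reads $A(t)+m^{-1}\sum_k\vartheta_k\to0$. If $n/n_*\to0$, the sum vanishes by Proposition 1(i). If $n/n_*\to\infty$, it equals $t+\bar a+o_P(1)$ by Proposition 1(iii) and (14).

Finally, suppose that $t\to0$ along a subsequence with $n/n_*\ge c$, and that all $a_i\ge x_0>0$. Then (6) gives $m^{-1}\sum_k\vartheta_k\to0$. But (14) gives $m^{-1}\sum_k\vartheta_k\ge x_0K/m-o_P(1)$. This contradicts Proposition 1(ii). ∎

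## E Proof of Theorem 3

### E.1 Step 1: The Precision

Let $\phi$ be the standard normal density. For distinct abilities, the prior density $p_\kappa(\theta)$ is $\prod_i\phi(\theta_i)$ times a product over the splits of the tree. A level-$l$ split that divides $k$ points into groups of sizes $k_0$ and $k_1$ contributes

$$2^k\,\xi^{(k_0)}\xi^{(k_1)}/(2\xi)^{(k)},\qquad \xi=\kappa l^2 .$$

The logarithmic derivative of this factor in $\xi$ is at most

$$\sum_{i=0}^{k-1}\left(\frac1{\xi+\lfloor i/2\rfloor}-\frac1{\xi+i/2}\right)\le\frac k{2\xi^2}.$$

Summing over splits gives $\partial_\kappa\log p_\kappa\le m/\kappa^2$. So $e^{m/\kappa}p_\kappa(\theta)$ is nonincreasing in $\kappa$, with limit $\prod_i\phi(\theta_i)$. In particular,

$$p_\kappa(\theta)\ge e^{-m/\kappa}\prod_i\phi(\theta_i). \tag{19}$$

For gamma $\kappa$, the same monotonicity bounds the conditional posterior probability of $\{\kappa>C\sqrt m\}$ by

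$$e^{\sqrt m}\,\Pi(\kappa>C\sqrt m)\big/\Pi(\sqrt m\le\kappa\le\sqrt m+1),$$

which tends to zero for large $C$. Thus $\kappa=O_P(\sqrt m)$.

### E.2 Step 2: The Origin

We show that $t=O_P(\log m)$. By Theorem 1 and Lemma 1, the following hold w.h.p.:

- The bounds (5) hold, and the average of $\beta_2,\dots,\beta_n$ is within $B+1$ of $t$.
- The anchor likelihood is at most $e^{-cm(|t|-C)}$. Indeed, each response to the anchor is given by at least $cm$ examinees with $|\theta_i-t|\le C$.

We may also assume $\sum_iv_i\le Cm$, at the cost of an arbitrarily small probability.

Let $q(\beta)$ be the prior density of the difficulties, and let $P(\beta)=\prod_i\sup_xe^{\ell_i^-(x)}$. The unnormalized posterior density of $\beta$, restricted to the events above, is at most $q(\beta)P(\beta)e^{-cm(|t|-C)}$.

Put $s=\lfloor t\rfloor$, and let $\beta-s$ be the translate of $\beta_2,\dots,\beta_n$. By (5), each $\ell_i^-$ comes within 1 of its supremum at a point within $v_i+C$ of $t$. Also, $\ell_i^-$ is $n$-Lipschitz. Integrating over intervals of length $1/n$ and using (19), the unrestricted unnormalized density at $\beta-s$ is at least

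$$q(\beta-s)P(\beta)\exp\Big(-Cm\log n-C\sum_iv_i^2\Big)\ge q(\beta-s)P(\beta)e^{-Cm\log n},$$

since $v_i\le\log n$. For large $|s|$ we also have $q(\beta-s)\ge e^{cns^2}q(\beta)$.

Translation preserves Lebesgue measure. So, for large $|s|$, the posterior probability of the events above together with $\lfloor t\rfloor=s$ is at most

$$\exp(Cm\log n-cm|s|-cns^2).$$

The sum over $|s|\ge C'\log m$ tends to zero for large $C'$. The second term of the exponent ensures this when $n\le m^2$, and the third when $n>m^2$.

### E.3 Step 3: The Ability Distribution

Given $\theta$, $\beta$ and $\kappa$, the splitting variables are independent, with laws $\mathrm{Beta}(\xi+k_0,\xi+k_1)$. Consider a level-$l$ split $V$ of a cell containing $k\ge1$ points. Its mean and variance give

$$\frac km\,E|V-k_0/k|\le\kappa l^2/m+m^{-1/2}.$$

By induction down the tree, every cell $D$ of level at most $l$ satisfies $E|G(D)-\widehat G(D)|\le l(\kappa l^2/m+m^{-1/2})$. A half-line ending at a level-$l$ endpoint $x$ is a union of at most $l$ such cells. Hence

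$$E|G(x)-\widehat G(x)|\le l^2(\kappa l^2/m+m^{-1/2}).$$

Take $l=\lceil\log^3m\rceil$. By Step 1, this bound tends to zero in probability. On $|x|\le C\log m$, the spacing of the level-$l$ endpoints is at most $2^{-l}e^{C'\log^2m}$, which also tends to zero.

By Step 2, for any fixed $y$, the point $y+t$ is therefore bracketed by endpoints at vanishing distance from it. Since $\widehat G^t\to G_0$ by Theorem 1, we obtain $G^t(y)\to G_0(y)$ at every continuity point of $G_0$. ∎
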